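\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\oP}{o_{\mathbb P}}

\begin{document}

\title{Exact volatility in the crowded phase of the Minority Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compute the stationary volatility of the on-line Minority Game in its symmetric phase
$\alpha<\alpha_c$, at finite learning rate $\Gamma$. The game has two strategies per agent,
random information, linear payoffs and unbiased initial scores, and the number of agents
tends to infinity before time does. We prove that {\em i)} whenever the volatility has a
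long time limit, this limit and the distribution of the scores are given by three scalar
equations, which describe one agent at a self-consistent temperature; {\em ii)} the limit
exists, and the equations have only one solution, for every $\Gamma$ if $\alpha$ is below an
absolute constant (which we do not compute), and for $\Gamma<4\alpha/(1+\sqrt\alpha)^2$
throughout the phase; {\em iii)} as $\alpha\to0$ crowd effects set in sharply at
$\Gamma=4\alpha$, and for $\Gamma\gg\alpha$ the volatility per agent is asymptotic to
$1/(\pi\alpha)$. For the remaining parameters we do not exclude a volatility that oscillates
forever.
\end{abstract}

\maketitle

\section{Introduction}

The best known feature of the Minority Game (MG) \cite{CZ} is the curve of the volatility per
agent $\sigma^2/N$ against $\alpha=P/N$, the amount of information per agent \cite{Savit}.
Below $\alpha_c\simeq0.3374$ the agents form crowds. The volatility then depends on the
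learning rate $\Gamma$ \cite{CGGS}, and it can be far larger than that of coin tossing.

This branch of the curve has escaped the analytic theories of the game. The replica solution
\cite{CMZ} describes it only for $\Gamma\to0$. Crowd--anticrowd counting \cite{JHH} and a linear
stability analysis \cite{MC0} explain the effect approximately. The generating functional
method \cite{HC,CH} gives closed equations for two-time functions, but the volatility depends
on their short time part, which had to be approximated.

Marsili and Challet \cite{MC} took a different route. They approximated the game by a Langevin
equation and observed that its stationary law is a Gibbs measure on a random subspace, at a
temperature proportional to $\Gamma\sigma^2$. The volatility thus fixes the temperature at
which it has to be computed. They solved this problem by Monte Carlo sampling, gave an
approximate first order term in $\Gamma$, and left the analytic solution for future work. To
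our knowledge it has not been obtained since, even heuristically.

Here we give this solution and prove it for the discrete game. There are three steps: we reduce
the game to a Langevin equation, we solve the Gibbs measure, and we show that the feedback of
the volatility on the temperature is stable. The last step is the delicate one. The feedback is
not of gradient type, and the minimization of the predictability says nothing about it.

Our results concern the standard game of Sec.~\ref{sec:model}, started from zero scores, with
$N\to\infty$ taken before the long time limit. They are the following.
\begin{enumerate}
\item For all $\alpha<\alpha_c$ and $\Gamma<\infty$, if the volatility converges then its limit is
\[
\frac{\sigma^2}{N}=\frac{1-Q}{2}\,\frac{1}{1-\Gamma/(4\chi)},
\]
where $Q$, $\chi$ and the temperature solve the one-agent equations
(\ref{eq:RS})--(\ref{eq:V}). The distribution of the scores is explicit as well
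(Theorem~\ref{th:1}).
\item The volatility does converge, and the solution is unique, in two regions: for every
$\Gamma$ when $\alpha\le\alpha_0$, where $\alpha_0>0$ is an absolute constant that we do not
compute, and for $\Gamma<4\alpha/(1+\sqrt\alpha)^2$ when $\alpha<\alpha_c$
(Theorem~\ref{th:2}).
\item As $\alpha\to0$ with $\Gamma/\alpha$ fixed, $\sigma^2/N$ is of order $1$, $\alpha^{-1/2}$ or
$\alpha^{-1}$ according to whether $\Gamma$ is below, at or above $4\alpha$, and we find all the
constants. If $\Gamma/\alpha\to\infty$ then $\sigma^2/N\sim1/(\pi\alpha)$. For
$\alpha\le\alpha_0$ we also obtain the limit $\Gamma\to\infty$ (Corollary~\ref{cor}).
\end{enumerate}
Outside the two regions of item 2 the result is conditional: we identify the possible
stationary states but do not prove that one is reached.

\section{The Model}\label{sec:model}

There are $N$ agents and $P$ values of the public information, with $P/N\to\alpha$. Agent $i$
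holds two strategies $a^\mu_{\pm,i}$, whose entries are independent fair signs, and two scores
$U_{\pm,i}$, initially zero. At step $n$ the information $\mu(n)$ is drawn uniformly. The agents
independently pick $s_i(n)=\pm$ with probability proportional to $e^{\Gamma U_{\pm,i}(n)}$. Then
\[
A(n)=\sum_i a^{\mu(n)}_{s_i(n),i},\qquad
U_{s,i}(n+1)=U_{s,i}(n)-a^{\mu(n)}_{s,i}\,\frac{A(n)}{P}.
\]
The volatility $\sigma^2(n)$ is the mean of $A(n)^2$ given the strategies and the current scores.

Define an $N\times P$ matrix $X$ with rows $X_i$, a vector $g$, and the score differences $y$ by
\[
X_{i\mu}=\frac{a^\mu_{+,i}-a^\mu_{-,i}}{\sqrt{2P}},\qquad
g_\mu=\sum_i\frac{a^\mu_{+,i}+a^\mu_{-,i}}{\sqrt{2P}},\qquad
y_i=\Gamma\,\frac{U_{+,i}-U_{-,i}}{2}.
\]
The entries of $X$ are independent, centered and of variance $1/P$. We have $y=Xc$, where
$c\in\mathbb R^P$ starts at $0$ and each step changes one coordinate, $\mu=\mu(n)$:
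\begin{equation}\label{eq:game}
c_\mu\;\to\;c_\mu-\frac\Gamma2\Big(g_\mu+\sum_iX_{i\mu}s_i\Big).
\end{equation}
Put $\varphi=\log\cosh$, $x_i=\tanh y_i$ (the mean of $s_i$) and $w_i=1-x_i^2$. We shall use the
following functions of $c$:
\[
F=g\cdot c+\sum_i\varphi(y_i),\qquad u=\nabla F=g+X^{\sf T}x,\qquad
L=\sum_iw_i,\qquad f=|u|^2+L,\qquad h=Xu-x .
\]
Since $\max_i||X_i|^2-1|\to0$, the volatility is
$\sigma^2=\frac12(|u|^2+\sum_i|X_i|^2w_i)=f/2+\oP(N)$. The natural unit of learning rate is
\[
\eta=\frac{\Gamma}{4\alpha}.
\]

Throughout, $z$ is a standard Gaussian variable and $W_2$ is the quadratic Wasserstein distance.
The abbreviation ``whp'' (with probability tending to one) and the symbol $\oP$ refer to
$N\to\infty$. Limits of random quantities are in probability. The critical point of
Ref.~\cite{CMZ} can be written as
\begin{equation}\label{eq:alphac}
\alpha_c=\max_{|x(\cdot)|\le1}\frac{(\E[z\,x(z)])^2}{1+\E[x(z)^2]}=0.3374\ldots
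\end{equation}

\section{The continuum time limit}

Replace $X$ and $g$ by independent Gaussian arrays with entries of variance $1/P$ and
$1/\alpha$. With $B_t$ a Brownian motion in $\mathbb R^P$, consider
\begin{equation}\label{eq:lang}
dc_t=-u(c_t)\,dt+\sqrt{2T(c_t)}\,dB_t,\qquad T(c)=\frac{\Gamma f(c)}{4P},\qquad c_0=0 .
\end{equation}
For $y=Xc$ this is the equation of Ref.~\cite{MC}, up to a factor $2$ in the time scale, with the
instantaneous volatility in the noise strength.

\begin{proposition}\label{pr:ctl}
Let $\alpha,\Gamma>0$ and $t\ge0$. For Eq.~\eqref{eq:lang}, $f(c_t)/2N$ converges to a constant
$\V(t)$, and the empirical distribution of the $y_i$ converges in $W_2$ to a deterministic law
$\nu_t$. For the game at step $n=\lfloor2tP/\Gamma\rfloor$, $\sigma^2(n)/N$ and the empirical
distribution of the $y_i$ have the same limits.
\end{proposition}

The jumps in Eq.~\eqref{eq:game} are of order one, so this is not an ordinary diffusion
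approximation. Coolen and Heimel \cite{CH} showed by generating functionals that the higher
Kramers--Moyal terms survive and yet do not affect the macroscopic equations. Fan and Wang
\cite{FW} proved a similar coincidence for stochastic gradient descent in linear models. For us
Proposition~\ref{pr:ctl} is only a tool, and we prove it in Appendix~\ref{app:ctl}.

That proof also shows that the averages over $i$ and the normalized scalar products used below
have deterministic limits, continuous in $t$. This holds jointly for several copies started at
$0$ with the same disorder, and also when $T(c)$ is replaced by a constant. We write
$T(t)=2\eta\V(t)$ for the limit of $T(c_t)$. From now on $X$ and $g$ are Gaussian.

\section{Stationary state}

\subsection{The solution}

Given $T,\chi>0$ and $Q\in[0,1]$, let $\avg{\cdot}_b$ be the average over one real variable $y$
with density proportional to
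\begin{equation}\label{eq:site}
\exp\Big\{-\frac1T\Big[\log\cosh y+\frac{(y-b)^2}{2\chi}\Big]\Big\},\qquad
b=\chi\sqrt{\frac{1+Q}{\alpha}}\;z,
\end{equation}
and let $m(b)=\avg{\tanh y}_b$. The equations for $Q$ and $\chi$ are
\begin{equation}\label{eq:RS}
Q=\E[m(b)^2],\qquad \sqrt{\alpha(1+Q)}=\E[z\,m(b)] .
\end{equation}
By Gaussian integration by parts, the second one is the same as $\chi\,\E[m'(b)]=\alpha$. Let
$\nu^T$ be the law \eqref{eq:site} averaged over $z$, and set
\begin{equation}\label{eq:V}
\V_T=\frac{1-Q}{2}+\frac{\alpha T}{2\chi},\qquad \Gamma_T=\frac{2\alpha T}{\V_T}.
\end{equation}
Eliminating $T$ between these two relations gives the formula in the Introduction.

\begin{theorem}\label{th:1}
Let $0<\alpha<\alpha_c$.

{\em i)} For every $T>0$, Eqs.~\eqref{eq:RS} have exactly one solution. The function
$T\mapsto\Gamma_T$ is continuous, and tends to $0$ as $T\to0$ and to $\infty$ as $T\to\infty$.

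{\em ii)} Let $0<\Gamma<\infty$ and suppose that $\V(t)$ converges as $t\to\infty$. Then there is
a root $T$ of $\Gamma_T=\Gamma$ such that $\V(t)\to\V_T$ and $\nu_t\to\nu^T$ in $W_2$.
\end{theorem}

\subsection{Confinement and coupling}

For two points $c,c'$ let
\[
D(c,c')=(c-c')\cdot(u-u')=\sum_i(x_i-x_i')(y_i-y_i').
\]

\begin{lemma}\label{le:geo}
For $\alpha<\alpha_c$ the following hold whp.

{\em i)} $\alpha\|X\|^2\le(1+\sqrt\alpha)^2+o(1)$, $|g|^2=N+o(N)$ and
$\max_i||X_i|^2-1|=o(1)$.

{\em ii)} For some $\lambda_0>0$ and all $c$, we have
$c\cdot u\ge F\ge\lambda_0\sqrt N|c|-N\log2$.

{\em iii)} For each $R$ there is $\lambda>0$ such that $D(c,c')\ge\lambda|c-c'|^2$ whenever
$|c|,|c'|\le R\sqrt N$.
\end{lemma}

\begin{proof}
Part {\em i)} is standard \cite{DS}.

For {\em ii)}, convexity and $F(0)=0$ give $c\cdot u\ge F$, and $\varphi(y)\ge|y|-\log2$. It
remains to bound from below $\min_{|c|=1}\max_{x\in[-1,1]^N}(g\cdot c+x\cdot Xc)$. By Gordon's
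inequality \cite{Gordon}, the probability that this is below a given level is at most twice the
same probability with $x\cdot Xc$ replaced by $(|x|\,g'\cdot c+z'\cdot x)/\sqrt P$, where $g'$ and
$z'$ are standard Gaussian vectors. In the second problem take $x_i=x(z_i')$, with $x(\cdot)$ the
maximizer in Eq.~\eqref{eq:alphac}. The minimum over $c$ is then
\[
\frac{z'\cdot x}{\sqrt P}-\Big|g+\frac{|x|g'}{\sqrt P}\Big|
=\sqrt{N(1+\E x^2)}\,\Big(\sqrt{\alpha_c/\alpha}-1\Big)+\oP(\sqrt N).
\]

For {\em iii)}, the smallest singular value of $k$ given rows of $X$ exceeds
$(\sqrt k-\sqrt P-\theta)/\sqrt P$ with probability at least $1-e^{-\theta^2/2}$ \cite{DS}. As
$\alpha<1$, a union bound gives $\epsilon>0$ such that it is bounded below, whp, for all sets of
at least $(1-\epsilon)N$ rows. By {\em i)}, all but $\epsilon N$ indices have
$|y_i|,|y_i'|\le C(R,\epsilon)$, and on this interval $\tanh'$ is bounded below.
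\end{proof}

Let $c_t$ and $c_t'$ solve Eq.~\eqref{eq:lang} with the same $B_t$, but with any bounded adapted
temperatures $\Theta_t,\Theta_t'$ and initial points of norm $O(\sqrt N)$. Note that $T(c)$ is
bounded whp, because $|x|\le\sqrt N$. It\^o's formula gives
\begin{align}
d\,\frac{|c_t|^2}{2N}&=\Big[-\frac{c_t\cdot u}{N}+\alpha\Theta_t\Big]dt+\ldots,\label{eq:vir}\\
d\,\frac{|c_t-c_t'|^2}{2N}&=\Big[-\frac{D(c_t,c_t')}{N}
+\alpha\big(\sqrt{\Theta_t}-\sqrt{\Theta_t'}\big)^2\Big]dt+\ldots\label{eq:coup}
\end{align}
The omitted terms are martingales of quadratic variation $O(1/N)$ and the error from
$P/N-\alpha$. Their integrals are $\oP(1)$, uniformly on bounded time intervals.

By Lemma~\ref{le:geo}{\em ii)} the drift in Eq.~\eqref{eq:vir} is negative outside a ball. So
there is $R$, independent of the time interval, such that whp both processes stay within radius
$R\sqrt N$. Lemma~\ref{le:geo}{\em iii)} then gives
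\begin{equation}\label{eq:contr}
\frac{|c_t-c_t'|^2}{N}\le Ce^{-2\lambda t}
+2\alpha\int_0^te^{-2\lambda(t-t')}\big(\sqrt{\Theta_{t'}}-\sqrt{\Theta'_{t'}}\big)^2dt'+\oP(1).
\end{equation}

\subsection{The Gibbs measure}

At a constant temperature $T$, the Langevin equation leaves invariant
$\pi_T(dc)\propto e^{-F(c)/T}dc$. Lemma~\ref{le:geo}{\em ii)}, the bound $F\le C\sqrt N|c|$ and
integration in polar coordinates show that whp $\pi_T$ is normalizable, with
$\pi_T(|c|>R\sqrt N)\le e^{-RN/C}$ for all large $R$.

This measure is a Shcherbina--Tirozzi model \cite{ST,Tal} without its quadratic confinement. The
pressure of the confined model is determined in Ref.~\cite{CCM}. We use the cavity argument of
Ref.~\cite{Tal}, but obtain the concentration of overlaps from the dynamics.

\begin{proposition}\label{pr:gibbs}
Let $\alpha<\alpha_c$, $T>0$, and draw $c$ from $\pi_T$. There is a solution of
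Eqs.~\eqref{eq:RS} such that, with $q=\chi^2(1+Q)/\alpha$,
\[
f/2N\to\V_T,\qquad |c|^2/P\to q+\chi T .
\]
The empirical distribution of the pairs $(y_i,h_i)$ converges in $W_2$ to the following law. Take
$b\sim\mathcal N(0,q)$ and an independent centered Gaussian pair $(\tilde y,h)$ with
$\Var\tilde y=\chi T$, $\Cov(\tilde y,h)=T$ and $\Var h=\lim|u|^2/P$. Put $y=b+\tilde y$ and, given
$b$, reweight by $e^{-\varphi(y)/T}/Z(b)$, where $Z(b)$ is the normalization. These limits are
continuous in $T$.
\end{proposition}

\begin{proof}
{\em Existence of limits.} Take replicas $c^1,c^2,\ldots$ from $\pi_T$ and run them at temperature
$T$ with independent noises. By Eq.~\eqref{eq:contr}, at time $t$ each is within
$Ce^{-\lambda t}\sqrt N$ of a copy started at $0$, and for those copies deterministic limits exist.
Let $t\to\infty$. It follows that all scalar products among $g,c^l,u^l$, divided by $P$, converge
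to constants. So does, in $W_2$, the joint empirical distribution of $y^l_i$, $h_i^l$ and
$(Xg)_i$. Equation~\eqref{eq:contr} with two temperatures gives continuity in $T$. The limits
depend on $N$ and $P$ only through $\alpha$, so deleting a row of $X$ does not change them.

Call $q+v$, $q$ and $\rho$ the limits of $|c^1|^2/P$, $c^1\cdot c^2/P$ and $g\cdot c^1/P$.
Integration by parts under $\pi_T$ gives
\begin{equation}\label{eq:ibp}
\avg{u}=0,\qquad\avg{c\cdot u}=PT,\qquad\avg{|u|^2}=T\sum_i|X_i|^2\avg{w_i}.
\end{equation}
The tail bound on $\pi_T$ lets us pass to the limit in these averages. In particular $u^l$ is
asymptotically orthogonal to $g$, and to $c^{l'}$ and $u^{l'}$ for $l'\ne l$.

{\em Cavity.} Let $\pi^\circ$ and $u^\circ$ be the Gibbs measure and the gradient without row $N$.
Then $\pi_T$ is $\pi^\circ$ reweighted by $e^{-\varphi(X_N\cdot c)/T}$, and
$h_N=X_N\cdot u^\circ+\oP(1)$. Given replicas from $\pi^\circ$, the variables $X_N\cdot c^l$,
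$X_N\cdot u^\circ(c^l)$ and $X_N\cdot g$ are Gaussian, with the normalized scalar products as
covariances. They therefore converge in law to $b+\tilde y^l$, $h^l$ and $\hat g$. Here
$(b,\hat g)$ is Gaussian with $\Var b=q$ and $\Cov(b,\hat g)=\rho$. The pairs $(\tilde y^l,h^l)$ are
Gaussian, independent of each other and of $(b,\hat g)$, with $\Var\tilde y=v$ and
$\Cov(\tilde y,h)=T$. Hence $v>0$, and we define $\chi=v/T$.

For bounded continuous $\psi$, consider the $\pi^\circ$-averages of
$\psi(y_N,X_N\cdot u^\circ)e^{-\varphi(y_N)/T}$. They are bounded, and their joint moments are
replica averages. So they converge in law, jointly with $X_N\cdot g$, to the corresponding
conditional expectations given $b$. For $\psi=1$ the limit is $Z(b)>0$, so we may take ratios.
Thus under $\pi_T$ the replicas of $(y_N,h_N)$ become independent given $(b,\hat g)$, with the
stated law. By exchangeability of the rows, this is also the limit of the empirical distribution.

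{\em The equations.} Put $Q=\E m^2$. For the one-agent measure we have
\[
m'=\frac{\Cov_b(\tanh y,y)}{\chi T},\qquad\avg{y}_b=b-\chi m,\qquad
(1+T)\avg{\sech^2y}_b=1-m^2+Tm',
\]
the last two by integration by parts. Now insert $u=g+X^{\sf T}x$ in Eq.~\eqref{eq:ibp}.
\begin{itemize}
\item The identity $\avg{(c^1-c^2)\cdot u^1}=PT$ gives $\E\Cov_b(\tanh y,y)=\alpha T$, that is
$\chi\E m'=\alpha$.
\item The identity $\avg{g\cdot u}=0$ gives $0=1+\E[m\hat g]=1+\rho\,\E m'$, so $\rho=-\chi/\alpha$.
\item The identity $\avg{c^2\cdot u^1}=0$ gives
$0=\alpha\rho+\E[m(b-\chi m)]=-\chi+q\alpha/\chi-\chi Q$, so $q=\chi^2(1+Q)/\alpha$.
\end{itemize}
Finally $f/N\to(1+T)\E\avg{\sech^2y}_b=1-Q+\alpha T/\chi$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:1}}

Proposition~\ref{pr:gibbs} gives a solution of Eqs.~\eqref{eq:RS}, and Appendix~\ref{app:uni} shows
that there is no other. The function $\V_T$ is continuous, and bounded because $f\le CN$. So
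$\Gamma_T\to\infty$ as $T\to\infty$. By Eq.~\eqref{eq:ibp} and Lemma~\ref{le:geo}{\em ii)},
\begin{equation}\label{eq:rad}
\lambda_0\lim|c|/\sqrt N\le\alpha T+\log2\qquad\text{under }\pi_T .
\end{equation}
On a ball of radius $R\sqrt N$ we have $f\ge L\ge N/C(R)$. Hence $\V_T$ is bounded below for
$T\le1$, and $\Gamma_T\to0$ as $T\to0$.

Suppose now that $\V(t)$ converges. Then $T(t)$ has a limit $T$, which is positive by the same
bound on $L$. Apply Eq.~\eqref{eq:contr} to $c_t$ and to the stationary process with law $\pi_T$.
The right side tends to zero when $N\to\infty$ and then $t\to\infty$. Thus $\V(t)\to\V_T$ and
$\nu_t\to\nu^T$. The relation $T(t)=2\eta\V(t)$ becomes $\Gamma_T=\Gamma$. \qed

\section{Convergence to the stationary state}

\begin{theorem}\label{th:2}
There is an absolute constant $\alpha_0\in(0,\alpha_c)$ with the following property. Suppose that
either

{\em (a)} $\alpha<\alpha_c$ and $0<\Gamma<4\alpha/(1+\sqrt\alpha)^2$, or

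{\em (b)} $\alpha\le\alpha_0$ and $0<\Gamma<\infty$.

\noindent Then $\Gamma_T=\Gamma$ has exactly one root $T$, and $\V(t)\to\V_T$ and $\nu_t\to\nu^T$ as
$t\to\infty$.
\end{theorem}

Fix any root $T_*$. Let $c^*_t$ be the stationary process at temperature $T_*$, driven by the same
noise as $c_t$. Stars denote functions of $c_t^*$, and we write $D=D(c_t,c^*_t)$ and
$\delta x=x-x^*$. Since $T_*$ is a root, $\eta f^*/N\to T_*$. It is enough to find $\vartheta<1$ and
$t_0$ such that, for every $t\ge t_0$,
\begin{equation}\label{eq:gain}
\alpha\eta\big(\sqrt f-\sqrt{f^*}\big)^2\le\vartheta D+\oP(N).
\end{equation}
Indeed, Eq.~\eqref{eq:coup} and Lemma~\ref{le:geo}{\em iii)} then give
$|c_t-c_t^*|^2/N\le Ce^{-2(1-\vartheta)\lambda(t-t_0)}+\oP(1)$. This proves convergence. It also
shows that $T_*=\lim T(t)$, so the root is unique.

\subsection{$\Gamma<4\alpha/(1+\sqrt\alpha)^2$}

The plane curve $y\mapsto(\tanh y,\sech y)$ has speed $\sech y$. By the Cauchy--Schwarz inequality,
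\[
(\tanh y-\tanh y')^2+(\sech y-\sech y')^2\le(y-y')(\tanh y-\tanh y').
\]
Now $\sqrt f$ is the Euclidean norm of the vector $(u,\sech y)$, and $\|X\|\ge1$ whp. Therefore
$(\sqrt f-\sqrt{f^*})^2\le\|X\|^2D$. So Eq.~\eqref{eq:gain} holds with
$\vartheta=\eta(1+\sqrt\alpha)^2$, which proves case (a).

\subsection{$\alpha\le\alpha_0$: all learning rates}

If no $\alpha_0$ existed, Eq.~\eqref{eq:gain} would fail along a sequence $\alpha\to0$ with
$\eta\ge(1+\sqrt\alpha)^{-2}$ and $\eta\to\eta_0\in[1,\infty]$. We show that it holds for all late
terms of such a sequence.

In this subsection $o(1)$ and $O(1)$ refer to that sequence, $C$ does not depend on $\alpha$, and
$\oP(1)$ still refers to $N\to\infty$ at fixed $\alpha$. ``Eventually'' means whp for each
$t\ge t_0(\alpha)$. Write $c=rn$ with $|n|^2=P$, and set $\ell=L/N$, $G=|u|^2/N$, $e=F/N$ and
\[
k(r)=\E\tanh^2(rz),\qquad p(r)=\E[z\tanh(rz)]=r(1-k(r)),\qquad\Phi(r)=\E\varphi(rz).
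\]
The functions $\sqrt k$ and $p$ are increasing and comparable to $\min(r,1)$. Moreover $p$ is
concave with limit $\sqrt{2/\pi}$, and $\Phi$ is convex and comparable to $\min(r^2,r)$.

\begin{lemma}\label{le:unif}
Whp, uniformly in $c$, the empirical distribution of $Xn$ is within $o(1)$ of $\mathcal N(0,1)$ in
$W_2$, and
\[
1-\ell=(1+o(1))k(r),\qquad e=(1+o(1))\Phi(r)+O(\sqrt\alpha\,r),\qquad
\Big|X^{\sf T}x-\frac{p(r)}{\alpha}n\Big|=o(1)\frac{p(r)}{\alpha}\sqrt P .
\]
\end{lemma}

\begin{proof}
For fixed orthogonal $n,n'$ of norm $\sqrt P$, the rows of $(Xn,Xn')$ are independent standard
Gaussian pairs. The $W_2$ distance of their empirical distribution from the Gaussian law is an
$N^{-1/2}$-Lipschitz function of them, and its mean tends to zero. Take a net of mesh
$\alpha\sqrt P$ in the set of pairs $(n,n')$, with $(C/\alpha)^{2P}$ points. Gaussian concentration
and $\|X\|\sqrt P\le2\sqrt N$ bound the distance by $\epsilon=C\sqrt{\alpha\log(1/\alpha)}$,
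uniformly in $(n,n')$.

Next, $|\tanh rZ-\tanh rz|\le\min(2,\,r|Z-z|,\,C|Z-z|/|z|)$. Splitting at $|z|=\epsilon^{2/3}$, we get
\begin{equation}\label{eq:equi}
\|Z-z\|_{L^2}\le\epsilon\quad\Longrightarrow\quad
\|\tanh rZ-\tanh rz\|_{L^2}\le C\epsilon^{1/3}\min(r,1).
\end{equation}
This gives the estimate of $\ell$. It also gives $n\cdot X^{\sf T}x=(1+o(1))Np$ and
$n'\cdot X^{\sf T}x=o(Np)$ for all $n'\perp n$, which is the last estimate. For $e$ use
$|\varphi'(y)|\le\min(|y|,1)$ and $|g\cdot c|\le2\sqrt\alpha\,rN$.
\end{proof}

Since $|g|\simeq\sqrt N$, we have $|\sqrt G-(1+o(1))p/\sqrt\alpha|\le2$ for all $r$. For
$r\ge\alpha^{1/3}$ the vector $g$ is negligible, and
\begin{equation}\label{eq:u}
u=\frac{p(r)}{\alpha}\big(n+o(\sqrt P)\big),\qquad \alpha G=(1+o(1))p(r)^2 .
\end{equation}

\subsubsection*{Step 1: the radius}

Let $r,\ell,G,e$ now denote the deterministic limits at time $t$, so that $T(t)=\eta(G+\ell)$. We
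show that eventually $r=(1+o(1))\bar r$, for a number $\bar r$ defined below. The argument also
applies to $c^*$, for which all time derivatives vanish.

Suppose first that $\eta_0<\infty$. Define $\bar r$ by
\begin{equation}\label{eq:rbar}
J(\bar r)=1-1/\eta,\qquad J(r)=k(r)-\alpha/r^2 .
\end{equation}
The function $J$ is increasing. From $k(r)\le r^2$ and $1-1/\eta\ge-3\sqrt\alpha$ we get
$\bar r\ge\alpha^{1/4}/C$. Also $k(\bar r)\to1-1/\eta_0$, so $\bar r$ has a finite limit $r_0$.
It\^o's formula for $F$ gives
\[
\dot e=-G+T(t)\ell=G(\eta\ell-1)+\eta\ell^2 .
\]
For $r\le\alpha^{1/3}$ we have $G\le C\alpha^{-1/3}$ and $1-\eta\ell\le C\sqrt\alpha$, so
$\dot e\ge1/2$. For $r\ge\alpha^{1/3}$, Lemma~\ref{le:unif} gives
\[
\dot e=\eta G\big[J(\bar r)-J(r)+o\big(k(r)+\alpha/r^2\big)\big].
\]
Here we used that $\ell^2/G=(1+o(1))\alpha/r^2$ when $r\le\alpha^{1/8}$, and that both terms are
$o(k)$ when $r\ge\alpha^{1/8}$.

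Fix a small $\delta>0$. Since $\bar r$ is bounded,
$|J(r)-J(\bar r)|\ge(k(r)+\alpha/r^2)/C_\delta$ whenever $|r/\bar r-1|\ge\delta$. So $e$ increases
when $r\le(1-\delta)\bar r$ and decreases when $r\ge(1+\delta)\bar r$, at a speed bounded away from
zero at fixed $\alpha$. By Lemma~\ref{le:unif} and the convexity of $\Phi$, the first case holds if
$e\le\Phi((1-2\delta)\bar r)$ and the second if $e\ge\Phi((1+2\delta)\bar r)$. Thus $e$ eventually
lies between these two values, and then $|r/\bar r-1|\le3\delta$.

If $\eta_0=\infty$, put $\bar r=\eta\sqrt{2/\pi}$ and use Eq.~\eqref{eq:vir}. With
$S=\alpha(G+\ell)$ it reads
\[
\alpha r\dot r=\eta S-\lim c\cdot u/N .
\]
For $r\le1$ we have $S\ge(r^2+\alpha)/C$ and $\lim c\cdot u/N\le r\sqrt S$, so the right side is at
least $\eta S/2$. For $r\ge1$, by Eq.~\eqref{eq:u}, it equals
$p\,[(1+o(1))\eta p-(1+o(1))r]$. This is bounded away from zero, positive for
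$r\le(1-\delta)\bar r$ and negative for $r\ge(1+\delta)\bar r$.

In both cases $\eta\bar p=(1+o(1))\bar r$, where $\bar p=p(\bar r)$. So eventually
\begin{equation}\label{eq:Tapprox}
\alpha T(t)=(1+o(1))\,\bar r\bar p,\qquad\alpha T_*=(1+o(1))\,\bar r\bar p .
\end{equation}

\subsubsection*{Step 2: the direction}

By Step 1 and Eq.~\eqref{eq:u}, eventually
\[
\frac DN=\bar r\bar p\Big(\frac{|c-c^*|^2}{\bar r^2P}+o(1)\Big),\qquad
\alpha\big(\sqrt{T(t)}-\sqrt{T_*}\big)^2=o(\bar r\bar p).
\]
Inserting this in Eq.~\eqref{eq:coup}, we find that eventually
\begin{equation}\label{eq:close}
|c-c^*|=o(\bar r\sqrt P).
\end{equation}
The error here is small in $\alpha$ but does not vanish. The next two steps prove
Eq.~\eqref{eq:gain}, which removes it.

\subsubsection*{Step 3: the case $\eta_0<\infty$}

The definition of $f$ gives the identity $f-f^*=(h+h^*)\cdot\delta x$. Let $\bar w_i$ be the mean of
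$\sech^2$ on the segment from $y_i^*$ to $y_i$, so that $\delta x_i=\bar w_i(y_i-y_i^*)$, and let
$\|h\|_{\bar w}^2=\sum_i\bar w_ih_i^2$. By the Cauchy--Schwarz inequality,
$|f-f^*|\le\sqrt D\,(\|h\|_{\bar w}+\|h^*\|_{\bar w})$. Hence
\[
\big(\sqrt f-\sqrt{f^*}\big)^2\le D\,\max\Big(\frac{\|h\|^2_{\bar w}}{f},
\frac{\|h^*\|^2_{\bar w}}{f^*}\Big).
\]
The two ratios are estimated in the same way. Put $\hat z=Xu\sqrt P/|u|$. By Eq.~\eqref{eq:u},
$|x|\le C\bar r\sqrt N\le C\alpha\sqrt N\,|u|/\sqrt P$. Therefore
\[
\frac{\alpha\eta\|h\|^2_{\bar w}}{f}\le\eta\Big(\frac{\|\hat z\|^2_{\bar w}}{N}+O(\alpha)\Big)
\le\eta\Big((1+\sqrt\alpha)^2+O(\alpha)-\frac1N\sum_i(1-\bar w_i)\hat z_i^2\Big).
\]
By Lemma~\ref{le:unif} and Eqs.~\eqref{eq:u} and \eqref{eq:close}, the empirical distribution of
$(\hat z_i,y_i/\bar r,y_i^*/\bar r)$ is within $o(1)$ of the law of $(z,z,z)$. Fatou's lemma,
applied to $(1-\bar w_i)\hat z_i^2/\bar r^2$, shows that the last average is at least
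$(1-o(1))\E[z^2\tanh^2(\bar rz)]$. So Eq.~\eqref{eq:gain} holds with
\[
\vartheta=\eta\Big(1+2\sqrt\alpha+O(\alpha)-(1-o(1))\,\E[z^2\tanh^2(\bar rz)]\Big).
\]

If $\eta_0>1$, then $r_0>0$ and $\eta_0\E\sech^2(r_0z)=1$. Thus
\[
\vartheta\to\frac{\E[z^2\sech^2(r_0z)]}{\E[\sech^2(r_0z)]}<1,
\]
because $z^2$ and $\sech^2(r_0z)$ are negatively correlated.

If $\eta_0=1$, then $\bar r\to0$, and Eq.~\eqref{eq:rbar} gives
$\log\eta=(1+o(1))\bar r^2-(1+o(1))\alpha/\bar r^2$. Since $\E z^4=3$,
\[
\log\vartheta\le(2+o(1))\sqrt\alpha-(1-o(1))\Big(2\bar r^2+\frac{\alpha}{\bar r^2}\Big)
\le\big(2-2\sqrt2+o(1)\big)\sqrt\alpha<0 .
\]

\subsubsection*{Step 4: the case $\eta_0=\infty$}

Now $\tanh$ is almost a step function on the scale $\bar r$, and uniform estimates are too crude.
We use instead that $c^*$ is typical for $\pi_{T_*}$. The point is that $h_i^*$ is small for the
agents with $y_i^*$ near zero, and these are the ones that change their choice most easily.

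Let $H_i=\alpha h_i^*$. By Proposition~\ref{pr:gibbs}, the limit law of $(y_i^*,H_i)$ has a density
with respect to the centered Gaussian law $\mathcal G$ with
\[
\Var y=(1+o(1))\bar r^2,\qquad\Var H=\alpha G^*=\frac2\pi+o(1),\qquad
\Cov(y,H)=\alpha T_*=(1+o(1))\bar r\sqrt{\frac2\pi}.
\]
Under $\mathcal G$ the correlation of $y$ and $H$ is thus $1-o(1)$. The density is at most
$\E[1/Z(b)\,|\,y,H]$, and by Jensen's inequality $1/Z(b)\le\exp[(|b|+\sqrt{\chi T_*})/T_*]$. We have
$q+\chi T_*=\Var y$ and $\bar r/T_*=O(\alpha)$. Hence the density is at most $Ce^{|\mathbf z|}$,
where $\mathbf z$ is the standardized version of $(y,H)$.

For a real shift $\zeta$ let
\[
\mathcal R(y,\zeta)=\varphi(y+\zeta)-\varphi(y)-\zeta\tanh y
=\zeta^2\int_0^1(1-\theta)\sech^2(y+\theta\zeta)\,d\theta .
\]
Adding the tangent inequalities $\varphi(y_i^*+\zeta)\ge\varphi(y_i)+x_i(y_i^*+\zeta-y_i)$ and
$\varphi(y_i)\ge\varphi(y_i^*)+x_i^*(y_i-y_i^*)$, we get
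\begin{equation}\label{eq:young}
\zeta\,\delta x_i\le\delta x_i\,(y_i-y_i^*)+\mathcal R(y_i^*,\zeta).
\end{equation}
Put $\mathcal D=D/(N\bar r)$ and fix $\tau\in(0,1/2]$. We use Eq.~\eqref{eq:young} twice.

First take $\zeta=\pm\tau\bar rH_i$. Under $\mathcal G$, for $0\le\theta\le1$, we can write
$y\pm\theta\tau\bar rH=s\bar rz_1$ and $H=O(1)z_1+o(1)z_2$. Here $z_1,z_2$ are independent standard
Gaussian variables and $1/2\le s\le2$. Therefore
\[
\E_{\mathcal G}\big[H^2\sech^2(s\bar rz_1)\,e^{|\mathbf z|}\big]=O(\bar r^{-3})+o(1/\bar r)=o(1/\bar r).
\]
The function $\mathcal R$ is continuous with linear growth, so its empirical average converges.
Summing Eq.~\eqref{eq:young} over $i$ gives
\begin{equation}\label{eq:lin}
\frac1N\Big|\sum_iH_i\,\delta x_i\Big|\le\frac{\mathcal D}{\tau}+o(1)\,\tau+\oP(1).
\end{equation}

Next take $\zeta=\tau\bar r\,{\rm sign}\,\delta x_i$. The limit density of $y^*_i$ is at most
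$C/\bar r$, and $\int[\mathcal R(y,\zeta)+\mathcal R(y,-\zeta)]\,dy=2\zeta^2$. Hence
\begin{equation}\label{eq:flip}
\varepsilon:=\frac1N\sum_i|\delta x_i|\le\frac{\mathcal D}{\tau}+C\tau+\oP(1).
\end{equation}
Moreover $\varepsilon=o(1)$, by Eqs.~\eqref{eq:equi} and \eqref{eq:close}.

Gaussian concentration and a union bound show that whp, for all $j$ and all
$\xi\in\{0,\pm1\}^N$ with at most $j$ nonzero entries,
\[
|X^{\sf T}\xi|\le\sqrt j\,\Big(1+C\sqrt{j\log(2N/j)/P}\Big).
\]
The vector $\delta x/2$ is a convex combination of such vectors with $j=\lceil\varepsilon N\rceil$.
So
\begin{equation}\label{eq:quad}
\frac{\alpha}{N}\big(|X^{\sf T}\delta x|^2+|\delta x|^2\big)
\le C\varepsilon\Big(\alpha+\varepsilon\log\frac2\varepsilon\Big)+\oP(1)=o(1)\,\varepsilon+\oP(1).
\end{equation}

Let $\Lambda=\alpha|T(t)-T_*|/\eta$. This is the deterministic limit of $\alpha|f-f^*|/N$, and it is
$o(1)$ by Eq.~\eqref{eq:Tapprox}. We have the identity
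\[
f-f^*=2h^*\cdot\delta x+|X^{\sf T}\delta x|^2-|\delta x|^2 .
\]
Equations~\eqref{eq:lin}--\eqref{eq:quad} therefore give
$\Lambda\le3\mathcal D/\tau+o(1)\tau+\oP(1)$. If $\Lambda>0$, choose $\tau=6\Lambda$. This gives
$\Lambda^2\le\mathcal D+\oP(1)$, which is trivial if $\Lambda=0$. Finally, $\alpha f/N$ and
$\alpha f^*/N$ are both $2/\pi+o(1)$, so
\[
\frac{\alpha\eta}{N}\big(\sqrt f-\sqrt{f^*}\big)^2=(1+o(1))\frac\pi8\sqrt{\frac\pi2}\;\bar r\Lambda^2+\oP(1)
\le\frac{D}{2N}+\oP(1).
\]
This is Eq.~\eqref{eq:gain} with $\vartheta=1/2$, and Theorem~\ref{th:2} is proved. \qed

\subsection{Crowd effects}

\begin{corollary}\label{cor}
For $\alpha\le\alpha_0$ let $\V(\alpha,\Gamma)=\lim_{t\to\infty}\V(t)$ be the stationary volatility
per agent.

{\em i)} As $\alpha\to0$ with $\eta=\Gamma/(4\alpha)$ fixed,
\[
\V(\alpha,\Gamma)\sim
\begin{cases}
1/[2(1-\eta)], & \eta<1,\\
1/(2\sqrt\alpha), & \eta=1,\\
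r_0^2/(2\eta^2\alpha), & \eta>1,\quad\text{where }\ \eta\,\E\sech^2(r_0z)=1 .
\end{cases}
\]

{\em ii)} If $\alpha\to0$ and $\Gamma/\alpha\to\infty$, in particular at fixed $\Gamma$, then
$\V(\alpha,\Gamma)\sim1/(\pi\alpha)$.

{\em iii)} As $\Gamma\to\infty$ at fixed $\alpha\le\alpha_0$, $\V(\alpha,\Gamma)$ tends to
$(1-Q)/2+\alpha/(2\chi)$. Here $(Q,\chi)$ is the unique solution of Eqs.~\eqref{eq:RS} at $T=1$, with
$\log\cosh y$ replaced by $|y|$ and $\tanh y$ by ${\rm sign}\,y$.
\end{corollary}

\begin{proof}
For $\eta\ge1$, Eq.~\eqref{eq:Tapprox} gives $\V=T_*/(2\eta)\sim\bar p^2/(2\alpha)$. This proves
{\em ii)} and the case $\eta>1$. At $\eta=1$, Eq.~\eqref{eq:rbar} gives
$\bar p^2\sim\bar r^2\sim\sqrt\alpha$.

For $\eta<1$, Eq.~\eqref{eq:ibp} gives $G=T_*\ell$, hence $T_*=\eta(1+T_*)\ell$. So $T_*$ and $G$ are
bounded. Lemma~\ref{le:unif} then forces $r\to0$ and $\ell\to1$, and $T_*\to\eta/(1-\eta)$.

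For {\em iii)}, note that $T_*\to\infty$ by Theorem~\ref{th:1}{\em i)}. Rescale $y$, $b$ and $\chi$ by
$T_*$ in Eq.~\eqref{eq:site}. The potential becomes $\varphi(T_*y)/T_*$, which tends to $|y|$
uniformly. The ratio $\chi/T_*$ is bounded below because $\V_T$ is bounded. It is bounded above by
Eq.~\eqref{eq:rad}, since $\chi T_*\le\lim|c|^2/P$. So every limit point of $(Q,\chi/T_*)$ solves the
limiting equations. Their solution is unique by Appendix~\ref{app:uni}.
\end{proof}

\section{Conclusions}

In the crowded phase the stationary volatility can be computed from a static problem for one
agent. The self-consistent temperature proposed in Ref.~\cite{MC} is exact whenever the volatility
converges. For $\alpha\le\alpha_0$ we have proved convergence at every learning rate, so this part
of the volatility curve is now known exactly. The crossover described in Refs.~\cite{MC0,MC}
becomes a sharp transition as $\alpha\to0$.

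For $\alpha_0<\alpha<\alpha_c$ and $\Gamma\ge4\alpha/(1+\sqrt\alpha)^2$ we have not proved that
$\V(t)$ converges, nor that $\Gamma_T=\Gamma$ has a single root. We expect both to be true. We have
also not treated biased initial scores, real histories, or the exchange of $N\to\infty$ with
$t\to\infty$ or with $\Gamma\to\infty$.

\appendix

\section{Proof of Proposition~\ref{pr:ctl}}\label{app:ctl}

By a first order iteration we mean a fixed number of steps of the following kind. One multiplies by
$X$ or $X^{\sf T}$ a vector obtained from the earlier iterates by coordinatewise maps, and adds
another such vector. The maps are independent of $X$ and may depend on the coordinate. An
observable is the average over $i$, or over $\mu$, of a function $\psi$ of the coordinates of the
iterates, with $|\psi(a)-\psi(a')|\le C(1+|a|+|a'|)|a-a'|$. We use two known facts.
\begin{itemize}
\item[(F1)] Let $X$ be Gaussian, and let the maps be fixed Lipschitz functions of the iterates and of
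i.i.d.\ Gaussian side variables. Then every observable converges to a constant, which depends on
$N$ and $P$ only through $\alpha$. This is state evolution \cite{BM}, extended to such iterations
in Ref.~\cite{CMW}.
\item[(F2)] Let the Lipschitz constants of the maps and their values at $0$ be bounded by a power of
$\log N$. Then an observable changes by $\oP(1)$ when the Gaussian matrix is replaced by one with
independent centered subgaussian entries of the same variance (Ref.~\cite{Han}, Theorem 2.2 and its
asymmetric version in Sec.~3).
\end{itemize}
Expectations below are restricted to the event, which holds whp, that $\|X\|\le C$, that $g$ has
norm at most $C\sqrt N$, and that the matrix $(X_{i\mu}^2-1/P)$ has norm at most $CN^{-1/2}$. Time is
bounded, and $\gamma=\Gamma/2$.

\emph{Euler scheme.} Fix a step $\Delta$. With $Z_k$ standard Gaussian vectors, let
\[
\hat c_{k+1}=\hat c_k-\Delta\,u(\hat c_k)+\sqrt{2\Delta T_k}\,Z_k,\qquad T_k=\lim T(\hat c_k),\qquad
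\omega_k=\lim L(\hat c_k)/P .
\]
These limits exist, by (F1) and induction on $k$. The drift is $C$-Lipschitz and $\sqrt{T(c)}$ is
$C/\sqrt P$-Lipschitz. So the usual Gronwall estimate gives
$\E|\hat c_k-c_{k\Delta}|^2\le(C\Delta+o(1))P$. Letting $\Delta\to0$, we see that the observables of
Eq.~\eqref{eq:lang} have deterministic limits. They are continuous in time because
$\E|c_t-c_{t'}|^2\le C|t-t'|P$. The same argument applies to several copies and to constant
temperatures.

\emph{Block dynamics.} Group the steps of the game into blocks of length
$K=\lfloor\Delta P/\gamma\rfloor$. Let $\tilde g\sim\mathcal N(0,I/\alpha)$ and $z_n\sim\mathcal N(0,1)$
be independent of each other, of $X$ and of the information. For $n$ in block $k$ define
\[
\tilde c(n+1)=\tilde c(n)-\gamma\big(\tilde u_k^{\mu(n)}+\sqrt{\omega_k}\,z_n\big)\mathbf e_{\mu(n)},
\qquad\tilde u_k=\tilde g+X^{\sf T}\tanh\big(X\tilde c(kK)\big),
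\]
with $\tilde c(0)=0$. We claim that $|\tilde u_k|^2/N$ and the observables of $X\tilde c(kK)$ have the
same limits as in the Euler scheme.

Whp each $\mu$ occurs at most $\log N$ times in a block, and the Gaussian inputs are at most $\log N$
in absolute value. So by (F2) we may take $X$ Gaussian. Also, whp $\max_\mu|\tilde u_k^\mu|$ is at most
a power of $\log N$. To see this, set column $\mu$ of $X$ to zero and call $x^\circ_l$ the resulting
iterates. They are independent of that column, so the sums $\sum_iX_{i\mu}x^\circ_{l,i}$ are at most
$\log N$ whp, for all $\mu$. By induction on $l$, restoring the column changes $\tilde c_\mu$, and the
vector $y$ in Euclidean norm, by at most a power of $\log N$.

Let hybrid $j$ consist of $j$ blocks followed by Euler steps, with $g=\tilde g$. We show by induction
that hybrids $j$ and $j+1$ have the same limits. They differ only in the vector added to
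$\tilde c(jK)-\Delta\tilde u_j$. This vector is $Y'=\sqrt{2\Delta T_j}\,Z_j$ in the first, and
\[
Y=\tilde c((j+1)K)-\tilde c(jK)+\Delta\tilde u_j
\]
in the second. Given $X$ and the earlier blocks, $Y$ is a sum of $K$ independent vectors. Its mean has
norm $O(P^{-1/2})$, and its covariance has norm at most a power of $\log N$. Resampling one step
changes two coordinates. The Efron--Stein inequality and the induction hypothesis therefore give
\[
|Y|^2=\Delta\gamma\big(|\tilde u_j|^2+P\omega_j\big)+\oP(N)=2\Delta T_jP+\oP(N)=|Y'|^2+\oP(N).
\]
Let $\mathcal U$ be the span of $\tilde g$ and of $\tilde c(lK),\tilde u_l$ for $l\le j$. The
projections of $Y$ and $Y'$ on $\mathcal U$ are $\oP(\sqrt N)$. Hence there is an orthogonal matrix
$O$, a function of these vectors and of $Y,Y'$, which fixes $\mathcal U$ pointwise and satisfies
$|OY-Y'|=\oP(\sqrt N)$.

Now condition on $\tilde g$, on the random inputs up to the end of this block, on $Z_j$, and on the
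vectors $y_l=X\tilde c(lK)$ and $\tilde u_l$ for $l\le j$. As in Refs.~\cite{Bolt,BM}, $X$ is then a
Gaussian matrix subject to the linear constraints
\[
X\tilde c(lK)=y_l,\qquad X^{\sf T}\tanh y_l=\tilde u_l-\tilde g\qquad(l\le j).
\]
The isometry $X\mapsto XO$ preserves these constraints, so it preserves the conditional law. The
Euler steps are covariant under rotations, and $y$ and $|u|$ are invariant. So replacing $Y$ by $OY$
does not change the law of the later values of $y$ and $|u|$. Replacing $OY$ by $Y'$ changes them by
$\oP(\sqrt N)$, because the steps are Lipschitz. This proves the claim.

\emph{The game.} Given $X$, the variables $g_\mu\sqrt{P/2}$ are independent sums of fair signs, with
$N/2+\oP(N)$ terms each. So we can couple $g$ with $\tilde g$, independent of $X$, in such a way that
$\E|g-\tilde g|^2=o(N)$.

The bracket in Eq.~\eqref{eq:game} equals $u_\mu+\sum_iX_{i\mu}(s_i-x_i)$. Given the past and
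$\mu=\mu(n)$, the last sum has independent centered terms of size $O(N^{-1/2})$, and its variance is
$\omega^\mu=\sum_iX_{i\mu}^2w_i\le C$. By the central limit theorem it can be coupled to
$\sqrt{\omega^\mu}\,z_n$, with mean square error $o(1)$ uniformly in the state, and with $z_n$
independent of the past and of $\mu(n)$. Moreover,
\[
\frac1P\sum_\mu\Big(\sqrt{\omega^\mu}-\sqrt{L/P}\Big)^2\le\frac1P\sum_\mu\big|\omega^\mu-L/P\big|
\le CN^{-1/2}.
\]
The function $\sqrt{L/P}$ is $C/\sqrt P$-Lipschitz in $c$, and $L(\tilde c(kK))/P\to\omega_k$ by the
claim. Within a block, $\E|\tilde c(n)-\tilde c(kK)|^2\le C\Delta P$. The noises are centered given
$\mu(n)$, so expanding the square gives, for $d_n=c(n)-\tilde c(n)$,
\[
\E|d_{n+1}|^2\le(1+C/P)\,\E|d_n|^2+C\Delta+o(1).
\]
Hence $\E|d_n|^2\le(C\Delta+o(1))P$ for $n=O(P)$. Letting $N\to\infty$ and then $\Delta\to0$ completes
the proof. \qed

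\section{Uniqueness at fixed temperature}\label{app:uni}

Put $\beta=1/T$, $\lambda=1/(\chi T)$ and $\theta=\lambda\chi\sqrt{(1+Q)/\alpha}$. The density
\eqref{eq:site} is then proportional to $e^{-U}$, with
\[
U(y)=\beta\varphi(y)-\theta zy+\lambda y^2/2 .
\]
Let $M,\kappa_2,\kappa_3$ be its first three cumulants. Using $M=b-\chi m$, Eqs.~\eqref{eq:RS} imply
\begin{equation}\label{eq:RS2}
\lambda\,\E\kappa_2=1-\alpha,\qquad\lambda^2\,\E M^2=(1-\alpha)\theta^2-\beta^2 .
\end{equation}
These say that $(\theta,\lambda)$ is a critical point, with $\theta>0$, of
\[
\Psi(\theta,\lambda)=\E\log\int e^{-U}dy-\frac{(1-\alpha)\theta^2-\beta^2}{2\lambda}
+\frac{1-\alpha}{2}\log\lambda .
\]
We need two inequalities.

The first is $\kappa_3>0$ for $\theta z>0$, a reversed inequality of Griffiths--Hurst--Sherman type
(compare Ref.~\cite{EMN}). In this case $M>0$. The function $s\mapsto U(M-s)-U(M+s)$ vanishes at $0$,
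and is convex and not linear on $s>0$, since $\varphi''$ is even and decreasing in $|y|$. Let
$\Pi(s)=e^{-U(M+s)}-e^{-U(M-s)}$. We have $\int_0^\infty s\,\Pi(s)\,ds=0$, so $\Pi$ changes sign
exactly once, from negative to positive, at some $s_0$. Hence
$\kappa_3\propto\int_0^\infty s(s^2-s_0^2)\Pi(s)\,ds>0$.

The second is
\begin{equation}\label{eq:CFM}
\Var(y^2)<\frac{4M^2+2\kappa_2}{\lambda},
\end{equation}
which we prove by the method of Ref.~\cite{CFM}. Let
$\psi(y)=e^{U(y)}\int_y^\infty(s^2-\avg{y^2})e^{-U(s)}ds$, so that $U'\psi-\psi'=y^2-\avg{y^2}$.
Integration by parts gives $\Var(y^2)=2\avg{y\psi}=\avg{\psi'^2+U''\psi^2}$. Since $U''\ge\lambda$, the
Poincar\'e inequality $\avg{\psi'^2}\ge\lambda\Var\psi$ holds. Thus
\[
\Var(y^2)=4\avg{y\psi}-\avg{\psi'^2+U''\psi^2}
\le\big[4M\avg\psi-\lambda\avg\psi^2\big]+\big[4\Cov(y,\psi)-2\lambda\Var\psi\big]
-\beta\avg{\varphi''\psi^2}.
\]
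The two brackets are at most $4M^2/\lambda$ and $2\kappa_2/\lambda$, and $\avg{\varphi''\psi^2}>0$.

Now $\partial_\theta\Psi=\theta\,[\E\kappa_2-(1-\alpha)/\lambda]$. By the first inequality and symmetry,
$\E\kappa_2$ has a positive derivative in $\theta>0$, and it tends to $1/\lambda$ as $\theta\to\infty$.
So $\Psi(\cdot,\lambda)$ has a unique minimizer $\theta(\lambda)\ge0$, which is continuous in $\lambda$,
and it has no other positive critical point. The function
$\bar\Psi(\lambda)=\Psi(\theta(\lambda),\lambda)$ is $C^1$, and every solution of Eqs.~\eqref{eq:RS2} is
a zero of $\bar\Psi'$.

Where $\theta(\lambda)=0$ we have $M=0$ and $\lambda\kappa_2\ge1-\alpha$, which gives
$\bar\Psi'\le-\beta^2/(2\lambda^2)<0$. So at a zero of $\bar\Psi'$ we have $\theta(\lambda)>0$,
Eqs.~\eqref{eq:RS2} hold, and $\partial^2_\theta\Psi>0$. By Eq.~\eqref{eq:CFM},
\[
\bar\Psi''\le\partial^2_\lambda\Psi
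=\E\Big[\frac{\Var(y^2)}4-\frac{M^2}{\lambda}-\frac{\kappa_2}{2\lambda}\Big]<0
\]
there. Thus $\bar\Psi'$ crosses zero only downwards, and has at most one zero. This determines
$(\theta,\lambda)$, and hence $(Q,\chi)$.

The same proof applies to $\varphi(y)=|y|$. The function in the first inequality is still convex and
not linear. In the second, $\avg{\varphi''\psi^2}$ becomes a positive multiple of $\psi(0)^2$. For
$z\ne0$ this is nonzero, because $y^2$ has different conditional means on $y>0$ and on $y<0$. \qed

\end{document}
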